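# Communication Lower Bounds for Logistic Contextual Slate Bandits with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a logistic contextual slate bandit, a learner fills $N$ slots with $d$-dimensional items and observes one binary reward. Goyal and Sinha (2025) choose items slot by slot, but learn from the pooled features of all slots. Their regret bound scales as $dN\sqrt{vT}$, where $v$ is the mean reward variance of the optimal slate. We ask how far the learning can be made local too. Suppose that each slot sees only its own items and the reward, and that the slots exchange $B$ bits in total. Let $S$ bound the parameter norm and put $s=S/\sqrt N$. We prove that every such algorithm has worst-case regret
$$\Omega\Big(dN\sqrt{vT}\cdot\min\big\{e^{s/(2\sqrt3)},\ \sqrt{T/B}\big\}\Big).$$
Thus, for large $s$, the pooled rate requires communication linear in $T$, even with independent slots and known item distributions. We give an algorithm that matches this trade-off up to a factor $\tilde O(N)$ in $B$. For $B=0$ we determine the loss up to a logarithmic factor: it is $\sqrt{\cosh s}$. In particular, the leading term of the regret needs no global learning when $S=O(\sqrt N)$.

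## 1 Introduction

Slate bandits model decisions that are assembled from parts, such as the headline, image and button of an advertisement. Each part occupies a slot with its own changing set of candidate items. Under bandit feedback, the learner sees only whether the whole slate succeeded. The number of slates is exponential in the number of slots, so practical methods do as much as possible inside each slot.

Goyal and Sinha (2025) separate two tasks. In their algorithm `Slate-GLM-OFU`, *planning* is local: each slot picks its own item. *Learning* is global: after every round, the features of all chosen items enter one estimator of dimension $dN$. Under a diversity assumption, their Theorem 3.1 gives regret
$$\tilde O\Big(SdN\sqrt{\textstyle\sum_t\dot\mu(z_t^\star)}+S^6d^2N^2\kappa\Big).\tag{1}$$
Here $\mu$ is the logistic function, $z_t^\star$ is the optimal logit, and $\kappa\le4e^S$ measures the non-linearity of the model. They single out the joint estimator as the main difference from earlier methods that keep one model per slot.

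That estimator is the only step of their algorithm that ties the slots together. It needs a report from every slot in every round. A natural improvement would be to remove it, or to replace the reports by occasional summaries, as is possible in distributed linear bandits. We show that the limits of this improvement are governed by one quantity, $s=S/\sqrt N$, the largest logit that a single slot can contribute.

### 1.1 Our Contributions

1. We construct a family of instances, `Hidden-Majority`, on which every $B$-bit algorithm loses a factor $\Omega(\min\{e^{s/(2\sqrt3)},\sqrt{T/B}\})$ against the pooled rate $dN\sqrt{vT}$ (Theorem 3.1). The bound allows arbitrary interaction, shared randomness and unlimited computation. For $B=0$ the factor rises to $e^{s/2}$.

2. Its core is a bound on the Fisher information of an interactive protocol (Lemma B.1). On our instances, a round observed centrally carries information of order $v$ about each unknown coordinate. We show that $T$ rounds and $B$ bits carry only $O(v^2T+vB)$.

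3. We show that little room remains. Without communication or a diversity assumption, our algorithm `Slate-GLM-Local` loses only $O(\sqrt{\cosh(s)\log T})$ in the leading term. With $B\le NT$ bits it loses $\tilde O(\sqrt{NT/B})$ (Theorem 4.1). This algorithm serves to establish tightness and is not computationally efficient.

### 1.2 Related Work

Regret that scales with the reward variance is due to Abeille et al. (2021), who also prove a matching lower bound, and to Faury et al. (2022). Bae and Lee (2026) remove diversity assumptions for finitely many arms. Liu et al. (2026) use a shifted hypercube, as we do, in a lower bound for simple regret. All of these works have a single learner. Dimakopoulou et al. (2019) learn one model per slot from the common reward, without a regret guarantee.

Most distributed bandit models split the *samples* between agents. For linear rewards, communication polylogarithmic in $T$ then suffices (Wang et al., 2020; Amani et al., 2023). Slates split the *features* of each sample. Cao et al. (2022) treat linear bandits with split features using communication linear in $T$. We know of no earlier result showing that such a cost is necessary for slates, where each slot's best item depends only on its own features and parameters.

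The closest lower bound is that of Hadar et al. (2019): $B$ interactive bits carry Fisher information $O(B)$ about the correlation of two sign sequences. Tan and Han (2026) study covariance estimation in a related model. In our problem, a bound of $O(B)$ would only force $B=\Omega(vT)$. To reach $\Omega(T)$ we need the further factor $v$, for three parties whose data depend on the transcript. We combine a variance bound on rectangles, in the spirit of the Gap-Hamming proofs of Chakrabarti and Regev (2012) and Vidick (2012), with the cut-and-paste argument for disjointness of Bar-Yossef et al. (2004). Woodruff and Zhang (2012) composed problems of these two kinds for distributed monitoring.

A slot that learns alone faces a single-index bandit with an unknown link (see Kang et al., 2025). Our algorithm uses regression-based elimination (Foster et al., 2018), exponential weights over policies (Auer et al., 2002), and centred features (Krishnamurthy et al., 2018).

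## 2 Preliminaries

We first fix notation, and then state the bandit problem and the communication model.

**Notations:** We write $[N]=\{1,\dots,N\}$ and $\mu(z)=1/(1+e^{-z})$. The letters $c,C$ denote positive absolute constants that may change between lines. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $V^+$ is the pseudo-inverse. The notation $\tilde O$ hides logarithmic factors.

### 2.1 Slate Bandits

We use the stochastic contextual setting of Goyal and Sinha (2025). In round $t\in[T]$, slot $i\in[N]$ receives a set $\mathcal X_t^i\subset\mathbb R^d$ of at most $K$ items, each of norm at most $1/\sqrt N$. The set is drawn from a distribution $\mathcal D_i$, independently over slots and rounds. One item is chosen per slot, giving the slate $x_t=(x_t^1,\dots,x_t^N)$.

**Logistic rewards:** The reward $y_t\in\{0,1\}$ has mean $\mu(x_t^\top\theta_\star)$. The parameter $\theta_\star=(\theta_\star^1,\dots,\theta_\star^N)$ is unknown, and $\|\theta_\star\|_2\le S$ for a known $S\ge2$. Let $z_t^\star$ be the largest logit of a slate available in round $t$, and define
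$$R(T)=\mathbb E\sum_{t=1}^T\big[\mu(z_t^\star)-\mu(x_t^\top\theta_\star)\big],\qquad v=\mathbb E\,\dot\mu(z_t^\star),\qquad\bar\mu=\mathbb E\,\mu(z_t^\star),\qquad s=\frac S{\sqrt N}.$$

**Definition 2.1 ($B$-bit algorithm).** Each slot is run by its own agent. An agent sees its own item sets and choices, all past rewards, private and shared randomness, and a public blackboard. Agents may write bits on the board at any time, including between receiving and choosing items. The shared randomness, rewards and board determine who writes next and when the writing stops. The total number of bits is bounded by some finite number, and its expectation is at most $B$ on every instance.

**Remarks on Definition 2.1:** Rewards are broadcast for free, and a bit is charged once although every agent reads it. The case $B=0$ covers all methods that train one model per slot on the common reward. At the other extreme, `Slate-GLM-OFU` pools $dN$ real numbers per round.

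## 3 `Hidden-Majority`

In this section we describe the hard instances. Let $N\ge4$ and $n=d(N-3)$. An instance is specified by a margin $L>0$ and a vector $\vartheta\in[-\frac1{4n},\frac1{4n}]^n$.

> **Instance** `Hidden-Majority`$(L,\vartheta)$
>
> 1. *Coin slots.* Slot $j\in\{1,2,3\}$ receives the single item $\xi_t^je_1/\sqrt N$, where the $\xi_t^j$ are independent uniform signs. Its parameter is $L\sqrt N\,e_1$.
> 2. *Decision slots.* Every other slot has the item set $\{\pm1/\sqrt{dN}\}^d$. The concatenated parameters of these slots equal $\sqrt{dN}\,\vartheta$.

A slate is then a vector $\sigma_t\in\{\pm1\}^n$, and its logit is
$$L(\xi_t^1+\xi_t^2+\xi_t^3)+u_t,\qquad u_t=\sigma_t^\top\vartheta\in[-1,1].$$
We take $L=(S-1)/\sqrt{3N}$ and write $p=e^{-L}$. Since $n\ge dN/4$, we have $\|\theta_\star\|_2^2\le(S-1)^2+dN/(16n)\le S^2$. Only $\vartheta$ is unknown to the agents.

The idea is as follows. The reward usually equals the majority of the three coins. With probability of order $p$ it does not, and we call such a round a *surprise*. Almost all the information about $\vartheta$ lies in the frequencies of surprises, which a central learner can simply count.

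No single agent can recognize a surprise. Given $y_t=1$, a typical round has at most one negative coin, and a surprise has two. Finding surprises therefore means finding the intersections of dense, almost disjoint sets. We prove that the agents can do no better, up to constants, than to use their separate counts and to inspect rounds one at a time.

**Theorem 3.1 (Regret on `Hidden-Majority`).** *Let $N\ge4$ and $T\ge d^2N^2e^{2s}$.*

*(a) For every $B$-bit algorithm there is an instance with $K=2^d$ and $v=\Theta(e^{-s/\sqrt3})$ on which*
$$R(T)\ \ge\ c\,dN\sqrt{vT}\cdot\min\Big\{e^{s/(2\sqrt3)},\ \sqrt{T/B}\Big\}.$$

*(b) For every $0$-bit algorithm there is an instance with $K=2^d$ and $v=\Theta(e^{-s})$ on which*
$$R(T)\ \ge\ c\,dN\sqrt{vT}\cdot e^{s/2}.$$

The proof is in Appendix B.

**Remark (the cost of the bound (1)):** Suppose that an algorithm has regret at most $\alpha\,dN\sqrt{vT}$ on these instances, where $\alpha<ce^{s/(2\sqrt3)}$. Then part (a) gives $B\ge c^2T/\alpha^2$. For example, take $S\ge C\sqrt N\log(dN)$ and $T=\lceil d^2N^2e^{4S}\rceil$. The whole bound (1) then corresponds to $\alpha=\mathrm{polylog}(T)$, which is below the threshold. Attaining (1) therefore takes $T/\mathrm{polylog}(T)$ bits.

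**Remark (diverse items and shared contexts):** Appendix B.2 gives two variants. First, the theorem still holds when the optimal item of every slot has covariance at least $I/(4(2+s)dN)$, which is within a factor $O(1+s)$ of the largest possible. So diverse items do not help. Second, if slots may share a context, then $e^{s/(2\sqrt3)}$ can be replaced by $e^{S/10}$ for every $N\ge4$.

## 4 `Slate-GLM-Local`

We now give the algorithm behind the upper bounds. Suppose that the other slots follow fixed rules. Their total logit $Z$ is then independent of slot $i$. From this slot's viewpoint, item $x$ has mean reward $g(x^\top\theta_\star^i)$, where $g(u)=\mathbb E\,\mu(u+Z)$. Each agent therefore works with the class
$$\mathcal F=\big\{x\mapsto g(x^\top\theta):\ \theta\in\mathbb R^d,\ \|\theta\|_2\le S,\ \ g(u)=\mathbb E\,\mu(u+Z)\text{ for some random }Z\in[-S,S]\big\}.$$

The algorithm has a *silent* mode, and a *talking* mode with a rate $q\in(0,1]$. Its parameters $\beta$ and $k$ depend only on $d,N,K,S,T$ and are set in Appendix C.

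> **Algorithm 1** `Slate-GLM-Local` (agent $i$)
>
> 1. Initialize the filter $A(\mathcal X)=\mathcal X$, the epoch $m=0$, and $h^i=0\in\mathbb R^d$. Start AdaHedge on a minimal $1/T$-net $\mathcal N$ of the radius-$S$ ball in $\mathbb R^d$.
> 2. In each round $t$, form the active set $\mathcal A_t^i=A(\mathcal X_t^i)$.
> 3. **Screening round** ($t\equiv1\bmod k$). Play a uniform item of $\mathcal A_t^i$ and store it with $y_t$. Once $2^m$ pairs are stored:
>    - let $\mathcal F_m$ contain the $f\in\mathcal F$ whose total squared error on them is within $\beta$ of the infimum;
>    - redefine $A(\mathcal X)$ to keep only the items that maximize some $f\in\mathcal F_m$ over the old $A(\mathcal X)$;
>    - discard the pairs and increase $m$ by one.
> 4. **Play round** (all other $t$). Expert $\theta\in\mathcal N$ recommends $x_t^i(\theta)\in\arg\max_{x\in\mathcal A_t^i}x^\top\theta$. With probability $1-1/k$, follow an expert drawn from the AdaHedge weights $Q_t^i$. Otherwise play a uniform active item. Let $\bar x_t^i$ and $V_t^i$ be the mean and covariance of this random choice.
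> 5. **Baseline** (play rounds only).
>    - *Silent mode.* The round is an *update round*, with $b_t=y_{t-1}$.
>    - *Talking mode.* A shared coin makes it an update round with probability $q$. If so, take the first item $a_t^i$ of $\mathcal A_t^i$ and write $(a_t^i)^\top h^i$, rounded to the nearest multiple of $1/N$. Set $b_t=1$ if the $N$ written numbers have a nonnegative sum, and $b_t=0$ otherwise. If $b_t\ne y_t$, add $(2y_t-1)a_t^i$ to $h^i$.
> 6. In an update round, give expert $\theta$ the gain $\hat r_t^i(x_t^i(\theta))$, where
> $$\hat r_t^i(x)=(x-\bar x_t^i)^\top(V_t^i)^+(x_t^i-\bar x_t^i)\,(y_t-b_t).$$

Items are drawn using private randomness. Step 3 is run rarely. It removes clearly bad items, so that the reward is almost linear on those that remain. Steps 4 and 6 then solve the linearized problem without knowing its slope.

The noise in Step 6 is governed by how often the baseline $b_t$ differs from $y_t$, and this is the only place where communication is used. In talking mode, a distributed perceptron makes the frequency $O(Sv)$. In silent mode it is $O(\bar\mu(1-\bar\mu))$. Lemma C.3 shows that independence of the slots implies
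$$\bar\mu(1-\bar\mu)\le v\cosh s.\tag{2}$$

**Theorem 4.1 (Regret of `Slate-GLM-Local`).** *There is a quantity $\Lambda\le(dNKe^S\log T)^C$ such that the following hold on every instance.*

*(a) The silent mode is a $0$-bit algorithm with*
$$R(T)\le C\,dN\sqrt{\bar\mu(1-\bar\mu)\,T\log T}+\Lambda\ \le\ C\,dN\sqrt{\cosh(s)\,vT\log T}+\Lambda.$$

*(b) The talking mode writes at most $CqNT\log T$ bits in expectation and has*
$$R(T)\le C\,dN\sqrt{SvT\log(T)/q}+\Lambda/q.$$

The proof is in Appendix C.

**Remark:** The table shows the worst-case factor by which the leading term exceeds $dN\sqrt{vT}$, for large $T$ and up to constants and powers of $\log T$.

| Bits | Lower bound | Upper bound |
|---|---|---|
| $B=0$ | $e^{s/2}$ | $e^{s/2}$ |
| $0<B\le T$ | $\min\{e^{s/(2\sqrt3)},\sqrt{T/B}\}$ | $\min\{e^{s/2},\sqrt{NT/B}\}$ |

On `Hidden-Majority` itself, with $B\le T$, the two theorems give
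$$\Omega\big(dN\min\{\sqrt T,\,T\sqrt{v/B}\}\big)\qquad\text{and}\qquad\tilde O\big(dN\min\{\sqrt T,\,T\sqrt{Nv/B}\}\big).$$
So the dependence on $T$, $B$, $v$ and $d$ is tight. Taking $q=1$ recovers the leading term of (1). These comparisons concern only the leading term: $\Lambda$ is much larger than the additive term in (1), and each agent enumerates $T^{O(d)}$ experts and solves a non-convex regression problem.

## 5 Conclusions

For the leading term of the regret, global learning is worth a factor $\sqrt{\cosh(S/\sqrt N)}$, up to a logarithmic factor. Slates with $N\ge S^2$ can therefore be learned with no communication. When $S$ is well above $\sqrt N$, the factor is exponentially large, and every protocol with sublinear communication still loses $e^{\Omega(S/\sqrt N)}$.

Three questions remain open. The exponent for sublinear communication lies between $s/(2\sqrt3)$ and $s/2$. The number of bits needed for the pooled rate lies between $\Omega(T)$ and $\tilde O(NT)$. Finally, we do not know whether Theorem 4.1(a) can be achieved in polynomial time.

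## A General Results and Notations

We use the following properties of the logistic function:
$$\dot\mu(z)=\frac1{2+2\cosh z}\in\Big[\tfrac14e^{-|z|},\,e^{-|z|}\Big],\qquad|\ddot\mu|\le\dot\mu\le\tfrac14,\qquad\mu(z)\le e^{|z-z'|}\mu(z').$$

Let $\mathbb P^\tau$ be a smooth family of laws with a common finite support. Its Fisher information is
$$\mathcal I(\tau)=\mathbb E(\partial_\tau\log\mathbb P^\tau)^2=-\mathbb E\,\partial_\tau^2\log\mathbb P^\tau.$$
Passing to a marginal cannot increase it. By Cauchy–Schwarz,
$$\mathrm{TV}(\mathbb P^{\tau_0},\mathbb P^{\tau_1})\le\tfrac12\int_{\tau_0}^{\tau_1}\sqrt{\mathcal I(\tau)}\,d\tau.\tag{3}$$

Now consider a deterministic algorithm on `Hidden-Majority`. Its *record* $\pi$ is the sequence of written bits and rewards, and $|\pi|$ is the number of written bits. The decision slots have no private information, so the part of $\pi$ preceding $y_t$ determines $\sigma_t$ and hence $u_t$.

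Each written bit depends only on the earlier record and on the writer's own coins. Hence the coin sequences consistent with $\pi$ form a rectangle $\mathcal R_\pi=\mathcal R^1\times\mathcal R^2\times\mathcal R^3$, with $\mathcal R^j\subseteq\{\pm1\}^T$. For $\xi\in\{\pm1\}^3$ and $y\in\{0,1\}$, put
$$P_u(\xi,y)=\tfrac18\,\mu\big((2y-1)(L(\xi^1+\xi^2+\xi^3)+u)\big),\qquad\dot P_u=\partial_uP_u.$$
The joint law of the coins and the record is
$$\mathbb P_\vartheta(\xi_{1:T},\pi)=\mathbf 1\{\xi_{1:T}\in\mathcal R_\pi\}\prod_{t=1}^TP_{u_t}(\xi_t,y_t).\tag{4}$$

## B Regret Analysis for `Hidden-Majority`

**Proof of Theorem 3.1.**

*Part (a).* Let $E_t$ be the event $|\xi_t^1+\xi_t^2+\xi_t^3|=1$, which has probability $3/4$. Every logit has absolute value at least $L-1$, and on $E_t$ at most $L+1$. Hence $v=\Theta(p)=\Theta(e^{-s/\sqrt3})$.

Fix a round $t$ and a coordinate $l\in[n]$. Let the coin slots announce $\xi_t$ after round $T$. This costs three bits and makes $(\sigma_t,\xi_t)$ a function of the record. Condition on all private and shared randomness, and apply Lemma B.1. Since $pT\ge3$, the Fisher information about $\vartheta_l$, averaged over that randomness, is at most
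$$\bar{\mathcal I}=C_1(p^2T+pB)$$
at every $\vartheta$, for an absolute constant $C_1\ge1$.

Set $\epsilon=1/(4\sqrt{\bar{\mathcal I}})$. Since $T\ge n^2/p^2$, we have $\epsilon\le1/(4n)$. Let $\vartheta,\vartheta'\in\{\pm\epsilon\}^n$ differ only in coordinate $l$. By (3) and Jensen's inequality, the two laws of $(\sigma_t,\xi_t)$ are within total variation $\epsilon\sqrt{\bar{\mathcal I}}=1/4$. Therefore
$$\mathbb P_\vartheta(E_t,\ \sigma_{t,l}\vartheta_l<0)+\mathbb P_{\vartheta'}(E_t,\ \sigma_{t,l}\vartheta'_l<0)\ge\tfrac34-\tfrac14=\tfrac12.$$

On $E_t$, each coordinate with the wrong sign costs at least $2\epsilon\,\dot\mu(L+1)\ge\epsilon p/(2e)$. Summing over $t$ and $l$ and averaging over $\vartheta\in\{\pm\epsilon\}^n$, we find an instance with
$$R(T)\ge\frac{\epsilon p\,nT}{8e}\ge\frac{c\,dN\sqrt{pT}}{\sqrt{p+B/T}}.$$
This proves (a).

*Part (b).* Set the parameters of slots 2 and 3 to zero, and take $L=(S-1)/\sqrt N$. The norm constraint still holds, and now $v=\Theta(p)=\Theta(e^{-s})$.

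With the randomness fixed and $B=0$, the record consists of the rewards alone. Given the earlier rewards, $y_t$ has mean $g(u_t)$, where $g(u)=\frac12(\mu(u+L)+\mu(u-L))$. On $[-1,1]$ we have $g\in[\frac18,\frac78]$ and $g'\le ep$. The Fisher information about each $\vartheta_l$ is therefore at most $Cp^2T$. The argument of part (a), with $E_t$ the whole space and no announcement, gives $R(T)\ge c\,dN\sqrt T$. This proves (b). ∎

### B.1 Supporting Lemmas for Theorem 3.1

**Lemma B.1.** *For every deterministic algorithm on `Hidden-Majority`, every $\vartheta$ and every $l\in[n]$, the Fisher information of the record about $\vartheta_l$ is at most*
$$C\big(p^2T+p\,\mathbb E_\vartheta|\pi|\big).$$

**Proof.** We reveal a label in each round, given which the three coins are independent. We then bound the information in the record and the labels together.

*Step 1: Decomposing one round.* Fix $u,\sigma\in[-1,1]$. The *type* of $(\xi,y)$ is the number of coins that differ from $2y-1$. Since $\mu(-1)\ge1/4$,
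$$P_u\ge\tfrac1{32}\ \text{ on types 0 and 1},\qquad P_u\ge\tfrac p{32}\ \text{ on type 2},\qquad P_u\le p^3\ \text{ on type 3}.$$
Also, $|\dot P_u|\le\min\{p/2,P_u\}$ everywhere.

A *label* $D$ consists of a reward value $y(D)$ and a subcube of $\{\pm1\}^3$. Let $\nu_D$ be the uniform law on that subcube. For each $y$ we use three kinds of labels, with weights $w(D)$:

- three *edges*, in which one coin is free and the other two equal $2y-1$, each of weight $1/128$;
- three *squares*, in which two coins are free and the third equals $2y-1$, each of weight $p/128$;
- eight *points*, which carry the remaining mass of $P_u(\cdot,y)$.

Edges and squares put mass at most $9/512$ on each pair of type 0 or 1, mass $p/512$ on each pair of type 2, and none on type 3. So all point weights are positive, and those of types 0 and 1 are at least $7/512$. The weights of edges and squares do not depend on $u$.

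Next we perturb the decomposition. A square with free coins $i,j$ contains exactly one pair $(\xi,y)$ of type 2, and each such pair lies in exactly one square. Evaluate $a=512\,\sigma\dot P_u(\xi,y)/p$ at this pair, so that $|a|\le256$, and set
$$\nu_D^\tau(\xi)=\nu_D(\xi)\,(1+\tau a\,\xi^i\xi^j).$$
For edges and points, put $\nu_D^\tau=\nu_D$. Keep the weights of edges and squares fixed. Define the point weights $w^\tau=w+\tau\dot w$ by requiring
$$P_u(\xi,y)+\tau\sigma\dot P_u(\xi,y)=\sum_{D:\,y(D)=y}w^\tau(D)\,\nu_D^\tau(\xi).\tag{5}$$
By the choice of $a$, the points satisfy
$$|\dot w|\le2p\ \text{ on types 0 and 1},\qquad\dot w=0\ \text{ on type 2},\qquad|\dot w|\le w\ \text{ on type 3}.\tag{6}$$

*Step 2: The labelled experiment.* In round $t$, use this decomposition with $u=u_t$ and $\sigma=\sigma_{t,l}$, and write $w_t$ and $a_t$ for its weights and coefficient. After the slate is chosen, draw a label $D_t$ with probability $8w_t^\tau(D_t)\nu_{D_t}^\tau(\xi_t)$, and show the agents only $y_t=y(D_t)$. For small $\tau$, these are probabilities by (5).

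Call $\omega=(\pi,D_1,\dots,D_T)$ the *view*, and put $\nu_\omega^\tau=\bigotimes_t\nu_{D_t}^\tau$. Then
$$\mathbb P^\tau(\xi_{1:T},\omega)=\mathbf 1\{\xi_{1:T}\in\mathcal R_\pi\}\,\nu_\omega^\tau(\xi_{1:T})\prod_tw_t^\tau(D_t).\tag{7}$$
By (4) and (5), the law of $\pi$ under $\mathbb P^\tau$ agrees to first order with its law at $\vartheta+\tau e_l$. So it suffices to bound the Fisher information $\mathcal I$ of $\omega$ at $\tau=0$. All expectations below are taken at $\tau=0$.

Let $J$ be the set of rounds whose label is a square. For $t\in J$, let $\chi_t$ be the product of the two free coins, and put $\Psi=\sum_{t\in J}a_t\chi_t$. We have
$$\nu_\omega^\tau(\mathcal R_\pi)=\nu_\omega(\mathcal R_\pi)\;\mathbb E\Big[\prod_{t\in J}(1+\tau a_t\chi_t)\,\Big|\,\omega\Big].$$
Differentiating $\log\mathbb P^\tau(\omega)$ twice gives
$$\mathcal I=\mathbb E\sum_{t:\,D_t\text{ a point}}\Big(\frac{\dot w_t(D_t)}{w_t(D_t)}\Big)^2+\mathbb E\Big[\sum_{t\in J}a_t^2-\mathrm{Var}(\Psi\mid\omega)\Big].\tag{8}$$
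A round has type 3 with probability at most $2p^3$. By (6), the first term of (8) is thus at most $Cp^2T$.

*Step 3: From variance to relative entropy.* Given $\omega$, the coins have the law $\nu_\omega$ conditioned on a rectangle. The three agents' coin sequences are therefore conditionally independent. Define
$$\Gamma_t=\mathbb E\Big[\mathrm{KL}\big(\mathrm{Law}(\xi_t\mid\xi_{<t},\omega)\,\big\|\,\nu_{D_t}\big)\,\Big|\,\omega\Big].$$

Fix a pair $\{i,j\}$. Let $J_{ij}\subseteq J$ be the rounds whose free coins are $i$ and $j$. Let $U$ and $U'$ be these two agents' coins on $J_{ij}$, with conditional covariances $\Sigma$ and $\Sigma'$, and put $A=\mathrm{diag}(a_t)_{t\in J_{ij}}$. This pair contributes $U^\top AU'$ to $\Psi$.

Centre all the vectors at their conditional means. Then $\Psi$ becomes a constant, plus functions of single agents, plus three centred bilinear terms. By independence, the bilinear terms are orthogonal to each other and to the rest. So $\mathrm{Var}(\Psi\mid\omega)$ is at least the sum of $\mathrm{tr}(A\Sigma A\Sigma')$ over the three pairs.

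The relative entropies of $U$ and $U'$ from the uniform law add up to that of $(U,U')$. By the chain rule and convexity, this is at most $\sum_{t\in J_{ij}}\Gamma_t$. Applying Lemma B.2 to $A/256$ for each pair yields
$$\sum_{t\in J}a_t^2-\mathrm{Var}(\Psi\mid\omega)\le C\sum_{t\in J}\Gamma_t.\tag{9}$$

*Step 4: The total relative entropy is at most the number of bits.* The chain rule gives $\sum_t\Gamma_t=-\log\nu_\omega(\mathcal R_\pi)$. Put $\mathbb Q(\omega)=2^{-|\pi|}\prod_tw_t(D_t)$. This is the probability of generating $\omega$ when bits are fair coins and labels are drawn from $w_t$, so its total mass is at most one. By (7),
$$0\le\mathbb E\log\frac{\mathbb P(\omega)}{\mathbb Q(\omega)}=\mathbb E\big[|\pi|\log2+\log\nu_\omega(\mathcal R_\pi)\big].$$
Hence
$$\mathbb E\sum_{t=1}^T\Gamma_t\le\mathbb E|\pi|.\tag{10}$$

*Step 5: Squares receive only an $O(p)$ share.* Fix $t$, and condition on the history $H$ of coins, bits and labels before $\xi_t$ is drawn. Let $\omega'$ be the rest of the view, with $D_t$ and $y_t$ removed. Let $M_\xi^y$ be its law given $H$, $\xi_t=\xi$ and $y_t=y$. The agents do not see labels, so conditioning further on $D_t$ does not change this law. By (7),
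$$M_\xi^y(\omega')=\prod_{r>t}w_r(D_r)\cdot\Big(\bigotimes_{r>t}\nu_{D_r}\Big)\big\{\xi_{>t}:(\xi_{<t},\xi,\xi_{>t})\in\mathcal R_\pi\big\}.$$
For fixed $y$ and $\omega'$, this is a product of functions of $\xi^1$, $\xi^2$ and $\xi^3$.

Let $D$ be an edge or a square. Its weight does not depend on $u_t$. So, given $H$, it is drawn with probability $w(D)$, and $\xi_t$ then has the law $\nu_D$. This remains true when the agents communicate before choosing the slate. Consequently,
$$\mathbb E\big[\Gamma_t\mathbf 1\{D_t=D\}\big]=w(D)\,\mathbb E\,\iota_H(D),$$
where $\iota_H(D)$ is the mutual information between $\xi\sim\nu_D$ and $\omega'\sim M_\xi^{y(D)}$.

By Lemma B.3, the value of $\iota_H$ on a square is at most $C$ times the sum of its values on the two edge labels inside that square. Each edge lies in two squares, and a square has $p$ times the weight of an edge. Therefore
$$\mathbb E\sum_{t\in J}\Gamma_t\le Cp\;\mathbb E\sum_{t=1}^T\Gamma_t.\tag{11}$$
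Combining (8)–(11) proves the lemma. ∎

**Lemma B.2.** *Let $U,U'$ be random vectors in $\{\pm1\}^m$. Let $\Sigma,\Sigma'$ be their covariances, and $\gamma,\gamma'$ their relative entropies from the uniform law. For every diagonal matrix $A$ with $\|A\|\le1$,*
$$\mathrm{tr}(A^2)-\mathrm{tr}(A\Sigma A\Sigma')\le C(\gamma+\gamma').$$

**Proof.** Lemma D.1, applied to linear functions, gives $\|\mathbb EU\|_2^2\le2\gamma$. Applying it to $U^\top GU$, and using Lemma D.2, gives
$$\langle G,\Sigma-I\rangle\le3\gamma+C_0\|G\|_F^2\qquad\text{for all symmetric $G$ with }\|G\|\le c_0.\tag{12}$$

Split $\Sigma-I=Y-W$ into its positive and negative parts. Then $0\preceq W\preceq I$. Take $G=-c_1W$ in (12), with $c_1=\min\{c_0,1/(2C_0)\}$. This gives $\|W\|_F^2\le C\gamma$. Define $Y'$ and $W'$ in the same way, so that $\|W'\|_F^2\le C\gamma'$.

Let $\Pi$ project onto the range of $Y$. Taking $G=c_0\Pi AW'A\Pi$ in (12) gives
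$$\langle AW'A,Y\rangle\le C(\gamma+\|W'\|_F^2)\le C(\gamma+\gamma').$$
The same bound holds for $\langle AWA,Y'\rangle$. Finally,
$$\mathrm{tr}(A\Sigma A\Sigma')-\mathrm{tr}(A^2)=\langle A^2,\Sigma-I\rangle+\langle A^2,\Sigma'-I\rangle+\langle A(Y-W)A,\,Y'-W'\rangle.$$
The diagonal entries of $\Sigma-I$ are $-(\mathbb EU_j)^2$, so the first two terms sum to at least $-2(\gamma+\gamma')$. The last term is at least $-\langle AW'A,Y\rangle-\langle AWA,Y'\rangle$. ∎

**Lemma B.3** (cut and paste, after Bar-Yossef et al., 2004). *Let $M_{ab}$, for $a,b\in\{+,-\}$, be laws on a finite set of the form $M_{ab}(\omega)=f_a(\omega)f'_b(\omega)$. For a set $E$ of indices, let $\iota(E)$ be the mutual information between a uniform $e\in E$ and a sample from $M_e$. Then*
$$\iota(\{+,-\}^2)\le C\big(\iota(\{++,-+\})+\iota(\{++,+-\})\big).$$

**Proof.** Put $h(e,e')=\|\sqrt{M_e}-\sqrt{M_{e'}}\|_2$. Relative entropy dominates the square of this distance, so the triangle inequality gives $\iota(\{e,e'\})\ge h(e,e')^2/4$.

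Let $\bar M$ be the average of the four laws. Bounding relative entropy by $\chi^2$,
$$\iota(\{+,-\}^2)\le\frac14\sum_{e}\sum_\omega\frac{(M_e-\bar M)^2}{\bar M}\le\frac14\sum_{e\ne e'}\sum_\omega\frac{(M_e-M_{e'})^2}{M_e+M_{e'}}\le8\max_{e,e'}h(e,e')^2.$$
Since $M_{++}M_{--}=M_{+-}M_{-+}$, we have $h(++,--)=h(+-,-+)$. Every index is therefore within distance $h(++,-+)+h(++,+-)$ of $++$. The claim follows. ∎

### B.2 Two Variants

*Diverse items.* Replace each decision item $\sigma/\sqrt{dN}$ by $(\zeta+\sigma)/(2\sqrt{dN})$, where $\zeta\in\{\pm1\}^d$ is drawn uniformly for each slot and round. Replace each coin item by $(\sqrt{1-\eta}\,\xi,\sqrt{\eta/d}\,\zeta')/\sqrt N$, where $\zeta'\in\{\pm1\}^{d-1}$ is fresh and uniform and $\eta=1/(2+s)$. The optimal items then have covariance at least $I/(4(2+s)dN)$.

Condition on all the $\zeta$ and $\zeta'$ together with the algorithm's randomness. The margin decreases by at most one, and the cost of a wrong sign changes by a constant factor. The derivative $\partial u_t/\partial\vartheta_l$ still lies in $[-1,1]$ and is determined by the record, which is all that Lemma B.1 uses. The proof goes through with different constants.

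*Shared contexts.* Drop independence across slots, and show each coin to a block of $\lfloor N/4\rfloor\ge N/7$ slots. Split its logit $\pm L$ evenly over the block. The three blocks use squared norm at most $21L^2$, so we may take $L=(S-1)/5$. At least $N/4$ decision slots remain. Treating each block as one agent, the proof of part (a) is unchanged.

## C Regret Analysis for `Slate-GLM-Local`

In this appendix, $\Lambda$ denotes any quantity bounded by $(dNKe^S\log T)^C$. We may assume $T\ge dNKe^S$, since otherwise any silent algorithm has $R(T)\le\Lambda$. Define
$$\delta_t^i=\max_{x\in\mathcal X_t^i}x^\top\theta_\star^i-\min_{x\in\mathcal A_t^i}x^\top\theta_\star^i,\qquad\Delta_t=\sum_i\delta_t^i.$$
Every slate of active items has its logit in $[z_t^\star-\Delta_t,z_t^\star]$. For any $z,z'$ in this interval,
$$\mu(\pm z)\le3\mu(\pm z')+\Delta_t^2,\tag{13}$$
as one sees by treating $\Delta_t\le1$ and $\Delta_t>1$ separately.

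**Proof of Theorem 4.1.** Put $q=1$ in silent mode. Lemma C.1 gives $\mathbb E(\delta_t^i)^2\le\Lambda_0k/t$, where $1\le\Lambda_0\le\Lambda$ does not depend on $k$. Choose $k=\lceil4e^S\Lambda_0\rceil$. Then $\Lambda_0/k\le e^{-S}/4\le v$, and
$$\sum_t\mathbb E\Delta_t^2\le\Lambda,\qquad\frac1k\sum_t\mathbb E\Delta_t\le2N\sqrt{vT},\qquad\sum_{\text{screening }t>1}\mathbb E\Delta_t\le2N\sqrt{vT}.\tag{14}$$
The screening rounds thus contribute regret at most $1+2N\sqrt{vT}$.

*Linearizing the play rounds.* Let $\mathcal H_t$ contain the history, all item sets of round $t$, and the shared coin. It determines $b_t$, and the items $x_t^i$ are independent given $\mathcal H_t$. By Taylor's theorem,
$$\big|\mu(x_t^\top\theta_\star)-\mu(z_t^\star)-\dot\mu(z_t^\star)(x_t^\top\theta_\star-z_t^\star)\big|\le\Delta_t^2.\tag{15}$$

Let $\tilde\theta^i\in\mathcal N$ be nearest to $\theta_\star^i$, and put
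$$G_t^i=\dot\mu(z_t^\star)\,\big(x_t^i(\tilde\theta^i)-\mathbb E_{\theta\sim Q_t^i}\,x_t^i(\theta)\big)^\top\theta_\star^i.$$
By Lemma C.1, the set $\mathcal A_t^i$ contains an optimal item with probability at least $1-T^{-2}$. In that case $x_t^i(\tilde\theta^i)$ is within $2/T$ of optimal in logit. Uniform exploration loses at most a further $\delta_t^i/k$. By (14) and (15),
$$R(T)\le4N\sqrt{vT}+\Lambda+\sum_i\mathbb E\sum_{\text{play }t}G_t^i=4N\sqrt{vT}+\Lambda+\frac1q\sum_i\mathbb E\sum_{\text{update }t}G_t^i.\tag{16}$$
The equality holds because $G_t^i$ is independent of the shared coin of round $t$.

*Bounding the sum of $G_t^i$.* Fix a slot and drop its index from $\bar x_t$, $V_t$, $\hat r_t$ and $Q_t$. Put $\ell(x)=(x-\bar x_t)^\top V_t^+(x-\bar x_t)$. Every active item $x$ is played with probability at least $1/(kK)$. Hence $x-\bar x_t$ lies in the range of $V_t$, and both $\ell(x)$ and $|\hat r_t(x)|$ are at most $kK$. By (15) and the independence of the slots' choices,
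$$\Big|\mathbb E[\hat r_t(x)\mid\mathcal H_t]-\dot\mu(z_t^\star)(x-\bar x_t)^\top\theta_\star^i\Big|\le kK\Delta_t^2.\tag{17}$$

The agent follows $Q_t$ with probability at least $1/2$. So the variance of the experts' gains under $Q_t$ is at most $2\ell(x_t^i)\mathbf 1\{y_t\ne b_t\}$. We have $\mathbb E[\ell(x_t^i)\mid\mathcal H_t]\le d$. By (13), the conditional expectation of this variance is at most
$$2d\,\big(3\,\mathbb P(y_t\ne b_t\mid\mathcal H_t)+\Delta_t^2\big).$$

Let $M$ be the number of update rounds with $y_t\ne b_t$. Since $\log|\mathcal N|\le Cd\log T$, Lemma D.3, together with (14), (17) and Jensen's inequality, gives
$$\mathbb E\sum_{\text{update }t}G_t^i\le Cd\sqrt{\mathbb E[M]\log T}+\Lambda.\tag{18}$$

*Bounding $M$ in silent mode.* Let $b^\star=\mathbf 1\{\bar\mu\ge1/2\}$. If $y_t\ne y_{t-1}$, then one of the two differs from $b^\star$. By (13) and (14),
$$\mathbb EM\le2\sum_t\mathbb P(y_t\ne b^\star)\le6T\min\{\bar\mu,1-\bar\mu\}+\Lambda\le12\,T\bar\mu(1-\bar\mu)+\Lambda.$$
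Part (a) now follows from (16), (18) and Lemma C.3.

*Bounding $M$ in talking mode.* Let $h$ and $a_t$ concatenate the vectors $h^i$ and $a_t^i$, and put $\tilde y_t=2y_t-1$. On a mistake, the rounding rule gives $\tilde y_ta_t^\top h\le1$. Since $\|a_t\|_2\le1$, the final vector satisfies $\|h\|_2^2\le3M$.

Let $M'$ count the update rounds with $\tilde y_ta_t^\top\theta_\star<1$. Then
$$M-(1+S)M'\le h^\top\theta_\star\le S\sqrt{3M},\qquad\text{so}\qquad M\le2(1+S)M'+3S^2.$$
If $\Delta_t\le1$ and $|z_t^\star|\ge2$, a round is counted in $M'$ only when $\tilde y_tz_t^\star<0$. This has conditional probability at most $3e^{-|z_t^\star|}\le12\dot\mu(z_t^\star)$. If $|z_t^\star|<2$, then $1\le C\dot\mu(z_t^\star)$. In all cases, an update round is counted with conditional probability at most $C\dot\mu(z_t^\star)+\Delta_t^2$.

Thus $\mathbb EM\le CSqvT+\Lambda$, and (16) and (18) give the regret bound of part (b). Each written number is a multiple of $1/N$ of size at most $T$, and so takes $O(\log T)$ bits. ∎

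### C.1 Supporting Lemmas for Theorem 4.1

On the strip $|\mathrm{Im}\,z|\le\pi/2$ we have $|1+e^{-z}|\ge1$. Every link $g$ in the definition of $\mathcal F$ is therefore holomorphic and bounded by one on this strip. In particular, its Taylor coefficients at any real point are at most one in absolute value.

**Lemma C.1.** *There are $\beta,\Lambda_0\in[1,\Lambda]$, independent of $k$, such that the following hold for all $i$ and $t$. The set $\mathcal A_t^i$ contains an optimal item with probability at least $1-T^{-2}$, and $\mathbb E(\delta_t^i)^2\le\Lambda_0k/t$.*

**Proof.** Round $\theta$, and the first $O(\log T)$ Taylor coefficients of $g$ at each integer of $[-S-1,S+1]$, to precision $c/T$. This shows that $\mathcal F$ has a $1/T$-cover in the supremum norm whose size has logarithm at most $\Lambda$.

Condition on the history before epoch $m$, which fixes the filters of all slots. The $2^m$ pairs stored by agent $i$ are then i.i.d. Let $\nu$ be the law of the stored item. Since the slots are independent, the regression function $f^\star(x)=g^\star(x^\top\theta_\star^i)$ belongs to $\mathcal F$.

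For $f\in\mathcal F$, the variable $(f(x)-y)^2-(f^\star(x)-y)^2$ is bounded by one. Its mean is $\|f-f^\star\|_\nu^2$, where $\|\cdot\|_\nu$ is the $L^2(\nu)$ norm, and its variance is at most four times its mean. Apply Bernstein's inequality on the cover. For a suitable $\beta\le\Lambda$, with probability at least $1-T^{-3}$, the total squared errors satisfy
$$\mathrm{err}(f)-\mathrm{err}(f^\star)\ge2^{m-1}\|f-f^\star\|_\nu^2-\beta\qquad\text{for all }f\in\mathcal F.$$
On this event $f^\star\in\mathcal F_m$, and every $f\in\mathcal F_m$ has $\|f-f^\star\|_\nu^2\le r^2:=4\beta2^{-m}$.

With probability at least $1-T^{-2}$, this event holds in all completed epochs. As $g^\star$ is increasing, an optimal item $x^\star$ is then never removed.

Suppose that $x$ survives epoch $m$. Then $f(x)\ge f(x^\star)$ for some $f\in\mathcal F_m$. With the width function of Lemma C.2,
$$\dot\mu(2S)\,(x^\star-x)^\top\theta_\star^i\le f^\star(x^\star)-f^\star(x)\le\mathrm{wid}(x^\star)+\mathrm{wid}(x).$$
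Both items belong to the old active set, which $\nu$ samples uniformly. The expected maximum of $\mathrm{wid}^2$ over that set is at most $K\|\mathrm{wid}\|_\nu^2\le\Lambda2^{-m}$.

On the failure event, and in epoch 0, we use $\delta_t^i\le2S$. Thus $\mathbb E(\delta_t^i)^2\le\Lambda2^{-m}$ whenever round $t$ falls in epoch $m$. Such a round satisfies $t<2^{m+1}k$, which proves the claim. ∎

**Lemma C.2.** *Fix $f^\star\in\mathcal F$, a law $\nu$ on items, and $r>0$. Put*
$$\mathrm{wid}(x)=\sup\{|f(x)-f^\star(x)|:\ f\in\mathcal F,\ \|f-f^\star\|_\nu\le r\}.$$
*Then $\|\mathrm{wid}\|_\nu^2\le\Lambda(r^2+T^{-2})$.*

**Proof.** The function $f^\star$ takes values in $\mathcal Y=[\mu(-2S),\mu(2S)]$. For every link $g$ we have $g^{-1}(\mathcal Y)\subseteq[-3S,3S]$. On this interval $\lambda\le g'\le1$, where $\lambda=\dot\mu(4S)$.

Fix $y_0\in\mathcal Y$ and let $u_0=g^{-1}(y_0)$. On the circle $|z-u_0|=\lambda/4$,
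$$|g(z)-y_0-g'(u_0)(z-u_0)|\le\lambda^2/8,\qquad|g'(u_0)(z-u_0)|\ge\lambda^2/4.$$
By Rouché's theorem, $g(z)=y$ has exactly one root inside the circle whenever $|y-y_0|<\lambda^2/8$. So $g^{-1}$ extends holomorphically to this disc, where it stays within distance one of $u_0$. Its Taylor polynomial of degree $\lceil\log_2T\rceil$ therefore has error at most $1/T$ for $|y-y_0|\le\lambda^2/16$.

Partition $\mathcal Y$ into $\lceil16/\lambda^2\rceil$ equal intervals. Let $\mathcal V$ be the linear space of functions $x\mapsto x^\top\theta-\psi(f^\star(x))$, where $\theta\in\mathbb R^d$ and $\psi$ is a polynomial of the above degree on each interval. Then $\dim\mathcal V\le\Lambda$.

For $f(x)=g(x^\top\theta)$, choose $\psi$ to approximate $g^{-1}$. The resulting $\phi\in\mathcal V$ satisfies, pointwise,
$$|f-f^\star|\le|\phi|+1/T,\qquad|\phi|\le|f-f^\star|/\lambda+1/T.$$
Let $(\phi_j)$ be an orthonormal basis of $\mathcal V$ in $L^2(\nu)$. For $\nu$-almost every $x$, all $\phi\in\mathcal V$ satisfy $\phi(x)^2\le\|\phi\|_\nu^2\sum_j\phi_j(x)^2$. Hence
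$$\|\mathrm{wid}\|_\nu^2\le2\,(r/\lambda+1/T)^2\dim\mathcal V+2/T^2.\qquad∎$$

**Lemma C.3.** *On every instance, $v\le\bar\mu(1-\bar\mu)\le v\cosh s$.*

**Proof.** We have $\bar\mu(1-\bar\mu)=v+\mathrm{Var}\,\mu(z_t^\star)$, which gives the first inequality.

For real $z,z'$, put $r=(z-z')/2$. Direct computation gives
$$(\mu(z)-\mu(z'))^2=4\sinh^2(r)\,\dot\mu(z)\dot\mu(z'),\qquad\frac1{\dot\mu(z)}+\frac1{\dot\mu(z')}=4+4\cosh\tfrac{z+z'}2\cosh r\ge4(1+\cosh r).$$
Together these imply
$$(\mu(z)-\mu(z'))^2\le(\cosh r-1)\,(\dot\mu(z)+\dot\mu(z')).$$

The logit $z_t^\star$ is a sum of independent terms, one per slot. The $i$-th has absolute value at most $s_i=\|\theta_\star^i\|_2/\sqrt N$, and $\sum_is_i^2\le s^2$. Resampling the $i$-th term changes the sum by at most $2s_i$. The Efron–Stein inequality therefore gives
$$\mathrm{Var}\,\mu(z_t^\star)\le v\sum_i(\cosh s_i-1)\le v\,(\cosh s-1).$$
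The last step compares the power series term by term. ∎

## D Other Useful Results

**Lemma D.1** (Donsker–Varadhan). *For laws $P,Q$ on a finite set and any real function $f$,*
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f.$$

**Lemma D.2** (Hanson–Wright; Rudelson and Vershynin, 2013, proof of Theorem 1.1). *There are absolute constants $c_0\in(0,1]$ and $C_0>0$ with the following property. If $\zeta$ is uniform on $\{\pm1\}^m$ and $G$ is symmetric with $\|G\|\le c_0$, then*
$$\log\mathbb E\exp(\zeta^\top G\zeta-\mathrm{tr}\,G)\le C_0\|G\|_F^2.$$

**Lemma D.3** (de Rooij et al., 2014, Theorem 6, rescaled). *Run AdaHedge on $m$ experts, with any sequence of gains in an interval of length $E$. Let $V$ be the sum over rounds of the variance of the gains under the algorithm's weights. Its regret against the best expert is at most*
$$2\sqrt{V\log m}+E\big(\tfrac43\log m+2\big).$$
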